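\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}
\title{\bf A Short Proof of the LaSalle-Type Theorem for Stochastic
Evolution Delay Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the LaSalle-type theorem of Bao, Mao and Yuan for
monotone stochastic evolution delay equations with locally Lipschitz
perturbations and constants uniform in time. Their analysis of successive
excursions is replaced by one application of the semimartingale convergence
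theorem to $(\|x(t)\|_H^2-\epsilon)_+^3$. One of their hypotheses forces the
state space to be finite dimensional. Our proof also works without it,
provided that the dissipation rate is bounded away from zero on annuli. The
same convergence theorem yields their Khasminskii-type theorem, with
solutions understood pathwise, that is, without moment requirements.
\end{abstract}

\section{Introduction}

Systems that are driven by noise and react to their own past are often
modelled by stochastic evolution delay equations. Their coefficients may grow
faster than linearly, as in the heat equation
\begin{equation}\label{heat}
dy(t)=\Big[\frac{\partial^2y(t)}{\partial\xi^2}-\|y(t)\|_{L^2}^2\,y(t)\Big]dt
+c\,\|y(t-\tau)\|_{L^2}\,y(t-\tau)\,dB(t)
\end{equation}
on $0<\xi<\pi$, with Dirichlet boundary conditions and a real Brownian motion
$B$. One then turns to Lyapunov functions, both to exclude explosion
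(Khasminskii-type theorems) and to find the limit of the solution
(LaSalle-type theorems).

In finite dimensions, results of the first kind are due to Mao \cite{m02} and
Mao and Rassias \cite{mr05}, and results of the second kind to Mao
\cite{m99,m02}. Bao, Mao and Yuan \cite[Theorems 3.1 and 4.1]{bmy} formulated
both for evolution equations in a Gelfand triple.

The difficult step in a LaSalle-type theorem leads from
$\int_0^\infty w(x(t))dt<\infty$, where $w$ is the dissipation rate, to the
convergence of $x(t)$. The proof in \cite{bmy} follows \cite{m02}; see also
Deng, Krsti\'c and Williams \cite{dkw}. It marks the successive crossings of
two levels by $w(x(t))$, bounds the increments of $x$ after each crossing by
the Burkholder--Davis--Gundy inequality, transfers this bound to $w(x(t))$ by
uniform continuity, and sums the durations of the crossings to reach a
contradiction. Another route is the stochastic Barb\u{a}lat lemma of Wu, Xia
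and Xie \cite{wxx}, corrected in \cite{yw}. There one has to prove the lemma
and then verify a stochastic form of uniform continuity for the solution.
Versions that require only almost sure integrability appear in \cite{ll,ldj}.

Our proof needs no crossing times, no increment estimates and no uniform
continuity. The Lyapunov function shows that the solution is bounded and that
$\|x(t)\|_H^2>\epsilon$ only for a finite total time. The drift of
\[
(\|x(t)\|_H^2-\epsilon)_+^3
\]
is bounded above at those times and is zero at all others. Hence this process
converges, and its limit can only be zero. All bounds in this argument may
depend on the sample path, so they never have to be made uniform on events of
large probability.

The device has a deterministic model in Tao's alternative to Barb\u{a}lat's
lemma \cite{tao} (see also \cite{fw}): if $u\in L^2$ and $\dot u$ is bounded,
then $u^3$ has an integrable derivative, so $u$ converges. We have not seen
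its truncated stochastic form used to prove a LaSalle-type theorem. Our other
ingredients are classical and are present in some form in \cite{bmy,m02}. They
are the truncation of the coefficients, the Lyapunov--Krasovskii functional
and the semimartingale convergence theorem.

Section 2 fixes the setting and the standard tools. Section 3 proves the
Khasminskii-type theorem, without induction over delay intervals. Section 4
proves the LaSalle-type theorem and does not rely on the result of Section 3.
The remarks and examples are not used in the proofs. We do not discuss the
separate criterion for exponential stability in \cite[Theorem 4.2]{bmy}.

\section{Preliminaries}

Let $H$ and $K$ be real separable Hilbert spaces and $V$ a separable reflexive
Banach space, with dense compact embeddings $V\subset H\subset V^*$. The norms
of these last three spaces are $\|\cdot\|$, $\|\cdot\|_H$ and $\|\cdot\|_*$,
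and $\langle\cdot,\cdot\rangle$ is the pairing of $V^*$ with $V$. On a
filtered probability space satisfying the usual conditions, let $B$ be a
$K$-valued Wiener process with trace class covariance $Q$. Write
$\|G\|_2^2=\operatorname{trace}(GQG^*)$ and $a_\pm=\max(\pm a,0)$. For
$\tau>0$ we study
\begin{equation}\label{eq}
dx(t)=[A(t,x(t))+f(t,x(t),x(t-\tau))]dt+g(t,x(t),x(t-\tau))dB(t),
\end{equation}
with $x=\psi$ on $[-\tau,0]$, where $\psi$ is a bounded
$\mathcal F_0$-measurable random element of $C([-\tau,0];V)$.

\begin{assumption}\label{asA}
The map $A:\R_+\times V\to V^*$ is measurable in $t$ and hemicontinuous in
$x$. There are $p\ge2$, $\alpha,\kappa>0$ and $\lambda\in\R$ such that, for
$t\ge0$ and $x,y\in V$,
\begin{equation}\label{mono}
\begin{gathered}
2\langle A(t,x)-A(t,y),x-y\rangle\le-\alpha\|x-y\|^p+\lambda\|x-y\|_H^2,\\
\|A(t,x)\|_*\le\kappa\|x\|^{p-1}.
\end{gathered}
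\end{equation}
\end{assumption}

\begin{assumption}\label{asB}
The maps $f$ and $g$ on $\R_+\times H\times H$, with values in $H$ and
$\LL(K,H)$ respectively, are measurable in $t$, and
$M:=\sup_{t\ge0}\big(\|f(t,0,0)\|_H\vee\|g(t,0,0)\|_2\big)<\infty$.
\end{assumption}

\begin{assumption}\label{asL}
For every $h>0$ there is $L_h$ such that
\[
\|f(t,x,y)-f(t,\bar x,\bar y)\|_H\vee\|g(t,x,y)-g(t,\bar x,\bar y)\|_2
\le L_h(\|x-\bar x\|_H+\|y-\bar y\|_H)
\]
whenever $t\ge0$ and $x,y,\bar x,\bar y$ have $H$-norm at most $h$.
\end{assumption}

These are the assumptions of \cite{bmy}. The constants do not depend on time,
as is also the case in the proof given there; see Remark \ref{uniform}.

\begin{definition}\label{def}
An adapted $H$-continuous process $x$, equal to $\psi$ on $[-\tau,0]$, is a
(strong) \emph{solution up to} a stopping time $\rho$ if, almost surely, for
every finite $t\le\rho$ we have $\int_0^t\|x(s)\|^pds<\infty$ and the
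integrated form of \eqref{eq} holds in $V^*$. It is \emph{global} if
$\rho=\infty$.
\end{definition}

The definition in \cite{bmy} also asks for finite moments. Every solution in
that sense is a solution in ours, so our stability theorem applies to it. The
moment bounds themselves do not follow from the Lyapunov hypotheses; see
Remark \ref{moments}.

We quote two standard results. The first is the existence theorem for monotone
equations with random coefficients \cite{kr}, \cite[Theorem 4.2.4]{pr},
applied on consecutive intervals of length $\tau$. See also
\cite[Theorem 3.1]{cgr}.

\begin{theorem}\label{lip}
Let Assumptions \ref{asA}--\ref{asL} hold, with $f,g$ bounded and $L_h$
independent of $h$. Then \eqref{eq} has a global solution.
\end{theorem}

The second is It\^o's formula for the squared norm \cite{kr},
\cite[Theorem 4.2.5]{pr}, in localized form.

\begin{theorem}\label{square}
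Let $y$ be an adapted $H$-continuous process with $dy=v\,dt+G\,dB$ in $V^*$,
where $v$ and $G$ are progressively measurable. If $\|y\|^p$,
$\|v\|_*^{p/(p-1)}$ and $\|G\|_2^2$ are a.s.\ locally integrable in time, then
\[
d\|y\|_H^2=\big(2\langle v,y\rangle+\|G\|_2^2\big)dt+2\langle y,G\,dB\rangle_H .
\]
\end{theorem}

As in \cite{bmy}, Lyapunov functions $U\in C^{1,2}(\R_+\times H;\R_+)$ are
understood to be such that
\[
\LL U(t,x,y)=U_t(t,x)+\langle A(t,x)+f(t,x,y),U_x(t,x)\rangle
+\tfrac12\operatorname{trace}\big(U_{xx}(t,x)\,(gQg^*)(t,x,y)\big)
\]
is defined for $x,y\in V$, and It\^o's formula
\begin{equation}\label{ito}
dU(t,x(t))=\LL U(t,x(t),x(t-\tau))dt+\langle U_x(t,x(t)),g\,dB(t)\rangle_H
\end{equation}
holds along solutions. This is automatic in finite dimensions and for
$U=\|x\|_H^2$; general sufficient conditions are given in \cite{par}. We use
only \eqref{ito} and the continuity of $U$.

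Two routine lemmas follow, with proofs for completeness. The first constructs
the maximal solution.

\begin{lemma}\label{local}
Under Assumptions \ref{asA}--\ref{asL} there are strictly increasing stopping
times $\sigma_k\uparrow\sigma$ and a process $x$ on $[-\tau,\sigma)$ that is a
solution up to each $\sigma_k$ and is a.s.\ unbounded in $H$ on
$\{\sigma<\infty\}$. Every global solution agrees with $x$ on $[0,\sigma)$.
\end{lemma}

\begin{proof}
Suppose that two solutions up to $\rho$ stay in the ball of radius $k$ in $H$
on $[-\tau,\rho]$. By Theorem \ref{square}, \eqref{mono} and Assumption
\ref{asL}, their difference $z$, stopped at $\rho$, satisfies
\[
E\|z(t)\|_H^2\le C_k\int_0^tE\big(\|z(s)\|_H^2+\|z(s-\tau)\|_H^2\big)ds
\le2C_k\int_0^tE\|z(s)\|_H^2ds .
\]
So $z=0$ by Gronwall's inequality.

For integers $k$ exceeding the bound on $\|\psi\|_H$, compose $f$ and $g$, in
both space variables, with the projection onto that ball. Theorem \ref{lip}
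gives a solution $x_k$ of the modified equation. It solves \eqref{eq} up to
$\theta_k=\inf\{t:\|x_k(t)\|_H=k\}$. By the first paragraph, $x_{k+1}$ and
every global solution agree with $x_k$ up to $\theta_k$. Put
$\sigma_k=k\wedge\theta_k$ and $x=x_k$ on $[-\tau,\sigma_k]$. If
$\sigma<\infty$, then $\|x(\sigma_k)\|_H=k$ for all large $k$.
\end{proof}

From now on $x$, $\sigma_k$ and $\sigma$ have this meaning. We say that a real
process $Z$ \emph{has drift} $b$ if
\[
Z(t)=Z(0)+\int_0^tb(s)ds+N(t),\qquad 0\le t<\sigma,
\]
where each $N(\cdot\wedge\sigma_k)$ is a continuous local martingale starting
at $0$. Bounds on drifts are meant for almost every $t$, so in deriving them
we may assume that $x(t),x(t-\tau)\in V$.

The second lemma is the semimartingale convergence theorem of Liptser and
Shiryayev \cite[Theorem 7, p.~139]{ls}, on a random interval. Much more
general versions are in \cite{lr}.

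\begin{lemma}\label{conv}
Let $Z\ge0$ have drift $b$. Almost surely on the event
$\{\int_0^\sigma b_+dt<\infty\}$, the process $Z(t)$ has a finite limit as
$t\uparrow\sigma$, and $\int_0^\sigma|b|\,dt<\infty$.
\end{lemma}

\begin{proof}
For $n\in\mathbb N$, stop $n+N$ when it first reaches $0$. Stopped again at
$\sigma_k$, it is a nonnegative supermartingale. Doob's maximal and upcrossing
bounds are uniform in $k$, so the first stopped process has a finite limit as
$t\uparrow\sigma$. Hence $N$ converges a.s.\ on the event that it is bounded
below. Now
\[
0\le Z(t)+\int_0^tb_-ds=Z(0)+\int_0^tb_+ds+N(t).
\]
On the event in the statement $N$ is therefore bounded below, and the right
side converges. The increasing term $\int_0^tb_-ds$ is then bounded, so it
converges, and so does $Z$.
\end{proof}

\section{Khasminskii-Type Theorem}

Both theorems assume that $U$ is radially unbounded:
\begin{equation}\label{rad}
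\inf_{t\ge0}U(t,x)\to\infty\quad\text{as }\|x\|_H\to\infty,\ x\in V.
\end{equation}
By density and continuity, the same then holds for $x\in H$. In view of Lemma
\ref{local}, explosion is excluded as soon as $U(t,x(t))$ is bounded on
$[0,\sigma)$.

\begin{theorem}\label{khas}
Let Assumptions \ref{asA}--\ref{asL} hold. Suppose that
$U\in C^{1,2}(\R_+\times H;\R_+)$ satisfies \eqref{rad} and that, for some
$\lambda_1>0$ and $F\in C(\R_+\times H;\R_+)$,
\begin{equation}\label{K}
\LL U(t,x,y)\le\lambda_1U(t,x)+F(t,y),\qquad t\ge0,\ x,y\in V.
\end{equation}
Then \eqref{eq} has a unique global solution in the sense of Definition
\ref{def}.
\end{theorem}

\begin{proof}
The process $e^{-\lambda_1t}U(t,x(t))$ is nonnegative and has drift at most
$F(t,x(t-\tau))$. If $\sigma<\infty$, this bound is continuous on the
\emph{closed} interval $[0,\sigma]$, because $\tau>0$, and hence integrable.
By Lemma \ref{conv}, $U(t,x(t))$ is a.s.\ bounded on $\{\sigma<\infty\}$. So
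this event is null.
\end{proof}

The hypothesis of \cite[Theorem 3.1]{bmy} is
\[
\LL U(t,x,y)\le\lambda_1[1+U(t,x)+U(t-\tau,y)+W(t-\tau,y)]-\lambda_2W(t,x),
\]
with $W\ge0$ continuous and $\lambda_2>0$. It implies \eqref{K} with
$F(t,y)=\lambda_1[1+(U+W)(t-\tau,y)]$.

\begin{example}\label{ex}
For \eqref{heat} take $H=L^2(0,\pi)$ and $V=H_0^1(0,\pi)$, with
$\|x\|=\|x'\|_H\ge\|x\|_H$. The coefficients $Ax=x''$, $f=-\|x\|_H^2x$ and
$g=c\|y\|_Hy$ satisfy Assumptions \ref{asA}--\ref{asL}. For $U=\|x\|_H^2$,
\begin{equation}\label{exLU}
\LL U(t,x,y)\le-2\|x\|_H^2-2\|x\|_H^4+c^2\|y\|_H^4 .
\end{equation}
Thus there is a unique global solution for every $c\in\R$.
\end{example}

\begin{remark}\label{moments}
The requirement $E\sup_{t\le T}\|x(t)\|_H^2<\infty$ of
\cite[Definition 2.1]{bmy} cannot be added to the conclusion of Theorem
\ref{khas} or Theorem \ref{lasalle}. Consider the scalar equation
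$dx=-x\,dt+x^2dB$ with $\psi\equiv1$. For $U=\log(1+x^2)$ and $u=x^2/(1+x^2)$
we have $\LL U\le-2u+u^2\le-u$, so the hypotheses of both theorems hold. The
process $z=e^tx$ solves $dz=e^{-t}z^2dB$. It is a deterministic time change of
the reciprocal of a three-dimensional Bessel process, so it is a local
martingale with $Ez(T)<z(0)$ for every $T>0$. Consequently
$E\sup_{t\le T}|x(t)|=\infty$.
\end{remark}

\section{LaSalle-Type Theorem}

We come to the main result. Case (i) contains \cite[Theorem 4.1]{bmy}. The
reason for adding case (ii) is explained in Remark \ref{dim}.

\begin{theorem}\label{lasalle}
Let Assumptions \ref{asA}--\ref{asL} hold. Suppose that
$U\in C^{1,2}(\R_+\times H;\R_+)$ satisfies \eqref{rad} and that, for some
$\gamma\in L^1(\R_+;\R_+)$ and $w_1,w_2\in C(H;\R_+)$,
\begin{gather}
\LL U(t,x,y)\le\gamma(t)-w_1(x)+w_2(y),\qquad t\ge0,\ x,y\in V,\label{LU}\\
w_1(0)=w_2(0)=0,\qquad w(x):=w_1(x)-w_2(x)>0\quad\text{for }x\ne0.\label{pos}
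\end{gather}
Suppose also that one of the following holds:
\begin{enumerate}
\item[\rm(i)] $\inf_{t\ge0}U(t,x)\to\infty$ as $\|x\|\to\infty$, $x\in V$;
\item[\rm(ii)] $\inf\{w(x):x\in V,\ a\le\|x\|_H\le h\}>0$ whenever
$0<a\le h<\infty$.
\end{enumerate}
Then \eqref{eq} has a unique global solution in the sense of Definition
\ref{def}, and almost surely
\[
\sup_{t\ge0}U(t,x(t))<\infty,\qquad\lim_{t\to\infty}w(x(t))=0,\qquad
\lim_{t\to\infty}\|x(t)\|_H=0 .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the solution is bounded.} By \eqref{ito} and \eqref{LU}, the
nonnegative process
\[
U(t,x(t))+\int_{t-\tau}^tw_2(x(s))ds
\]
has drift at most $\gamma(t)-w(x(t))$. Lemma \ref{conv} gives, almost surely,
\begin{equation}\label{basic}
\sup_{0\le t<\sigma}U(t,x(t))<\infty,\qquad\int_0^\sigma w(x(t))dt<\infty .
\end{equation}
By \eqref{rad} there is a finite random $h>0$ with $\|x(t)\|_H\le h$ on
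$[-\tau,\sigma)$. By Lemma \ref{local}, $\sigma=\infty$ and $x$ is the unique
global solution.

\emph{Step 2: it spends a finite time away from zero.} Fix $\epsilon>0$ and
put
\[
r(t)=\|x(t)\|_H^2,\qquad S=\{t\ge0:r(t)>\epsilon\}.
\]
On the set $\{x(t):t\in S\}\cap V$ the function $w$ is bounded away from zero.
In case (ii) this is immediate. In case (i) the set is bounded in $V$ by
\eqref{basic}, so its closure in $H$ is compact and avoids $0$, and
\eqref{pos} applies. Since $x(t)\in V$ for almost every $t$, it follows from
\eqref{basic} that $S$ has finite Lebesgue measure a.s.

\emph{Step 3: it converges.} Along the solution, $\|f\|_H$ and $\|g\|_2$ are
at most $m=M+2hL_h$. By Theorem \ref{square} and \eqref{mono} with $y=0$, the
drift $b$ of $r$ and the density $q$ of its quadratic variation satisfy
\[
b=2\langle A+f,x\rangle+\|g\|_2^2\le|\lambda|h^2+2hm+m^2,\qquad q\le4h^2m^2 .
\]
The function $s\mapsto(s-\epsilon)_+^3$ is $C^2$. By the scalar It\^o formula,
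$Y=(r-\epsilon)_+^3$ has drift
\[
3(r-\epsilon)_+^2\,b+3(r-\epsilon)_+\,q\le C\,\mathbf 1_S(t),
\]
where $C$ is finite, random and independent of $t$. The right side is
integrable by Step 2, so $Y$ converges a.s.\ by Lemma \ref{conv}. As $Y$
vanishes outside the set $S$ of finite measure, its limit is $0$. Thus
$\limsup_{t\to\infty}r(t)\le\epsilon$ a.s. Taking $\epsilon=1/n$ gives
$\|x(t)\|_H\to0$ a.s., and then $w(x(t))\to w(0)=0$ by continuity.
\end{proof}

\begin{remark}\label{dim}
Condition (i) can hold only if $\dim H<\infty$. Indeed, $U(0,\cdot)$ is
continuous on $H$, so it is bounded on some ball $\{\|x\|_H\le\delta\}$. By
(i), the intersection of this ball with $V$ is bounded in $V$. The two norms
are therefore equivalent on $V$, and the compactness of the embedding forces
$V=H$ to be finite dimensional. In particular, our conventions on $V$ and on
\eqref{ito} are automatic under the hypotheses of \cite[Theorem 4.1]{bmy}.
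Condition (ii) puts no restriction on the dimension.
\end{remark}

\begin{remark}
The method also handles a semidefinite rate. Drop (i) and (ii), and replace
\eqref{pos} by $w=w_1-w_2\ge0$. Then, almost surely, \emph{every limit point
of $x(t)$ in $H$ as $t\to\infty$ is a zero of $w$}.

Step 1 is unchanged. Cover $\{w>0\}$ by countably many balls
$D=\{x:\|x-z\|_H^2<\epsilon\}$ with $z\in V$ and $\inf_Dw>0$. By
\eqref{basic}, the solution spends a finite time in each. The drift $b$ of
$r=\|x-z\|_H^2$ is bounded above along each path, because \eqref{mono} gives
\[
2\langle A(t,x),x-z\rangle\le\lambda r-\alpha\|x-z\|^p
+2\kappa\|z\|^{p-1}\|x-z\| .
\]
Hence the nonnegative process $\epsilon^3-(\epsilon-r)_+^3$ has drift at most
$3(\epsilon-r)_+^2b\le C\mathbf 1_D(x(t))$. By Lemma \ref{conv} it converges,
necessarily to $\epsilon^3$, so $D$ contains no limit point. In finite
dimensions the path is relatively compact, and we obtain $w(x(t))\to0$, as in
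\cite{m02}.
\end{remark}

\begin{remark}\label{uniform}
Theorem \ref{lasalle} fails if $L_h$ may depend on the time horizon. Choose a
smooth $a\in L^2(\R_+)$ with $0<a\le1$ and $a(t)\not\to0$. Then $a$ solves the
scalar equation with $A=-x$, $f=(1+\dot a/a)x$ and $g=0$. Yet
$U=\big(1+\int_t^\infty a^2ds\big)x^2/a(t)^2$ satisfies $U\ge x^2$ and
$\LL U=-x^2$.
\end{remark}

\begin{example}
In Example \ref{ex} let $c^2\le2$. By \eqref{exLU}, condition \eqref{LU} holds
with $\gamma=0$, $w_1(x)=2\|x\|_H^2+2\|x\|_H^4$ and $w_2(x)=c^2\|x\|_H^4$.
Condition (i) fails, but (ii) holds because $w(x)\ge2\|x\|_H^2$. Therefore the
solution of \eqref{heat} tends to $0$ in $L^2(0,\pi)$ almost surely.
\end{example}

\end{document}
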